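# ON THE SIZE OF TEST SETS IN FAN'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kum asked whether Fan's minimax theorem remains true when the convexlike inequality is required only on finite test sets. We study this question for bounded payoffs that are upper semicontinuous and concave on a compact convex set $X$. The answer is negative on every infinite-dimensional $X$. If $X$ is metrizable and the sublevel sets in the second variable have a countable intersection property, the answer is positive exactly when $X$ has an internal point and its space of continuous affine functions is slicely countably determined. We also estimate the size of the test sets needed when no such property is assumed. For the probability measures on an infinite compact metric space $K$, it is exactly the cofinality of the null ideal if $K$ is countable, and the continuum otherwise. For the Hilbert cube it is uncountable.

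*Mathematics Subject Classification*: Primary 49J35; Secondary 46B20, 52A07, 03E17.

*Key words and phrases*: Minimax theorem, Weak convexlike, Slicely countably determined space, Null ideal.

## 1. INTRODUCTION

Von Neumann's minimax theorem of 1928 [14] concerns bilinear functions on finite-dimensional simplices. Most of its extensions look for weaker conditions on $f:X\times Y\to\mathbb R$ under which the two numbers
$$\alpha(f):=\sup_{x\in X}\inf_{y\in Y}f(x,y)\quad\le\quad\beta(f):=\inf_{y\in Y}\sup_{x\in X}f(x,y)$$
coincide. The following form goes back to Kneser in 1952.

**Theorem A.** [11]. *Let $X$ and $Y$ be non-empty convex sets in locally convex spaces, with $X$ compact. If $f$ is upper semicontinuous and concave in $x$ and convex in $y$, then $\alpha(f)=\beta(f)$.*

A year later Fan removed the linear structure. The function $f$ is *convexlike on $Y$* if, given $y_1,y_2\in Y$ and $\lambda\in[0,1]$, some $y_0\in Y$ satisfies
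$$f(x,y_0)\le\lambda f(x,y_1)+(1-\lambda)f(x,y_2)\tag{$*$}$$
for all $x\in X$. Being *concavelike on $X$* is defined symmetrically.

**Theorem B.** [7]. *Let $X$ be a non-empty compact space and $Y$ a non-empty set. If $f$ is upper semicontinuous in $x$, concavelike on $X$ and convexlike on $Y$, then $\alpha(f)=\beta(f)$.*

König [12] showed that $\lambda=1/2$ is enough, and Jeyakumar [9] allowed an arbitrarily small error in $(*)$; see [4] for recent variants. These conditions still involve all $x$ at once. Kim and Kum [10] introduced the *weak convexlike* condition, in which $(*)$ is required only on a finite test set chosen before $y_0$. They proved a non-compact form of Theorem B with the corresponding weak condition on $X$, and asked whether the condition on $Y$ can be weakened in the same way. We know of no published answer.

In this paper we determine how far such a weakening can go when $f$ is bounded and satisfies the hypotheses of Theorem A in its first variable. Finite test sets suffice if and only if $X$ is finite-dimensional (Theorem 1).

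They trivially suffice on every $X$ if $Y$ is compact and $f$ is lower semicontinuous in $y$, so we next consider a countable form of this compactness. For metrizable $X$, Theorem 2 identifies exactly the sets on which it is enough. The criterion involves the slicely countably determined spaces, which Avilés, Kadets, Martín, Merí and Shepelska [3] introduced to study the Daugavet property and the numerical index.

Finally, we drop all compactness in $y$ and enlarge the test sets instead. Theorems 3–5 give lower bounds for their cardinality, and these bounds are exact for mixed strategies on an infinite compact metric space.

## 2. PRELIMINARIES

Throughout, $X$ is a non-empty compact convex subset of a real Hausdorff locally convex space $E$. We write $A=A(X)$ for the Banach space of continuous affine functions on $X$, with the supremum norm. We use the following standard facts [2].

- Evaluation identifies $X$, with its topology, with a weak\* compact subset of $A^*$.
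- The positive functionals on $A$ are the non-negative multiples of points of $X$, and the unit ball of $A^*$ is $\operatorname{co}(X\cup-X)$.
- Every upper semicontinuous concave function $X\to\mathbb R$ is the infimum of its majorants in $A$.
- If $X$ is metrizable, then $A$ is separable.

**Definition 1.** A *payoff on $X$* is a bounded function $f:X\times Y\to\mathbb R$, where $Y$ is any non-empty set, such that each $f(\cdot,y)$ is upper semicontinuous and concave.

1. The payoff is *weak convexlike* [10] if, for all $y_1,y_2,\lambda$ and every finite $S\subseteq X$, some $y_0$ satisfies $(*)$ on $S$.
2. For an infinite cardinal $\kappa$, it is *$\kappa$-convexlike* if the same holds whenever $|S|\le\kappa$.
3. It has *property* (C) if every countable family of sets $\{y\in Y\mid f(x,y)\le c\}$, where $x\in X$ and $c\in\mathbb R$, with the finite intersection property has non-empty intersection.

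Property (C) holds, for instance, if $Y$ is a countably compact space and $f$ is lower semicontinuous in $y$.

We call $y_0$ a *least strategy on $S$* if $f(x,y_0)=\inf_yf(x,y)$ for all $x\in S$. A payoff with a least strategy on every set of cardinality at most $\kappa$, where $\kappa$ is infinite, is clearly $\kappa$-convexlike and has (C).

**Example 1.** Let $P(K)$ denote the weak\* compact set of probability measures on a compact metric space $K$. On $X=P([0,1])$ put $f(\mu,y):=\mu(\{y\})$ for $y\in[0,1]$. This is a payoff. Countably many measures have only countably many atoms, so there is a least strategy on every countable set. Nevertheless $\alpha(f)=0$ and $\beta(f)=1$.

**Definition 2.** A point $x\in X$ *dominates* $w\in X$ if $w\le Cx$ in $A^*$ for some $C>0$. A point that dominates all of $X$ is *internal*. We write $\operatorname{cof}(X)$ for the least cardinality of a set $Q\subseteq X$ such that every point of $X$ is dominated by a point of $Q$.

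Geometrically, $x_0$ is internal if every segment in $X$ ending at $x_0$ can be prolonged in $X$ beyond $x_0$. Since $\sum_{n\ge1}2^{-n}x_n$ dominates every $x_n$, a set without internal points has $\operatorname{cof}(X)>\aleph_0$.

**Definition 3.** [3]. A *slice* of a bounded convex set $C$ in a Banach space is a non-empty set $\{a\in C\mid u(a)>r\}$, where $u$ is a continuous linear functional. A countable family of slices is *determining* if every subset of $C$ meeting all of them has closed convex hull containing $C$. A separable Banach space is *slicely countably determined* (SCD) if each of its non-empty bounded convex subsets has a determining family.

Separable spaces with the Radon–Nikodým property are SCD, and so are separable spaces not containing $\ell_1$. The spaces $C[0,1]$ and $L_1[0,1]$ are not. A finite direct sum of SCD spaces is SCD. See [3, Examples 2.13 and 3.2, Corollary 3.9].

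Our first lemma uses the same separation argument as [10].

**Lemma 1.** *If $f$ is a weak convexlike payoff, $S\subseteq X$ is finite and $\varepsilon>0$, then $f(\cdot,y)\le\alpha(f)+\varepsilon$ on $S$ for some $y\in Y$.*

*Proof.* The set of $z\in\mathbb R^S$ that majorize some $f(\cdot,y)|_S$ is convex. Suppose that it misses the orthant $\{z\mid z_x<\alpha(f)+\varepsilon\text{ for all }x\in S\}$. Separation gives a probability vector $(\lambda_x)$ with $\sum_x\lambda_xf(x,y)\ge\alpha(f)+\varepsilon$ for all $y$. By concavity, $\inf_yf(\sum_x\lambda_xx,y)\ge\alpha(f)+\varepsilon$, which is absurd. ∎

**Lemma 2.** *Let $x_0$ be internal and put $A_0:=\{a\in A\mid a(x_0)=0\}$. There is $\theta>0$ such that*

1. *$a(x_0)\ge\theta\|a\|$ for every non-negative $a\in A$;*
2. *$\max_{x\in X}\inf_{a\in L}a(x)\ge\theta\operatorname{dist}(0,L)$ for every non-empty convex $L\subseteq A_0$.*

*Proof.* The set $\{a\ge0\mid a(x_0)\le1\}$ is bounded at each point of $X$. Hence it is weakly bounded, and so norm bounded. This gives (1).

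For $a\in A_0$, apply (1) to $\max a-a$ to obtain $\max a\ge\theta(\max a-\min a)\ge\theta\|a\|$. Now (2) follows from Theorem A on $X\times L$. ∎

**Lemma 3.** *If $\aleph_0\le\kappa<\operatorname{cof}(X)$, there is a $\kappa$-convexlike payoff $f:X\times X\to[0,1]$ with* (C) *such that $\alpha(f)=0$ and $\beta(f)=1$.*

*Proof.* Put
$$f(x,w):=\inf\{a(x)\mid a\in A,\ a\ge0,\ a(w)=1\}.$$
This is a payoff with values in $[0,1]$ and $f(w,w)=1$, so $\beta(f)=1$. Since $f(x,w)\,w\le x$, we have $f(x,w)=0$ unless $x$ dominates $w$. If $|S|\le\kappa$, some $w$ is dominated by no point of $S$. Then $f(\cdot,w)=0$ on $S$, so $w$ is a least strategy on $S$. In particular $\alpha(f)=0$. ∎

## 3. THE SIZE OF TEST SETS IN FAN'S MINIMAX THEOREM

We begin with finite test sets and no assumption on $Y$.

**Theorem 1.** *If $X$ is finite-dimensional, every weak convexlike payoff on $X$ satisfies $\alpha(f)=\beta(f)$. If $X$ is infinite-dimensional, there is a weak convexlike payoff on $X$, continuous and affine in $x$, with $\alpha(f)\le0$ and $\beta(f)=1$.*

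*Proof.* Let $X$ be finite-dimensional. We may assume $f\ge0$. Fix $\varepsilon\in(0,1)$. The sets $(1-\varepsilon)w+\varepsilon X$, $w\in X$, lie in $X$ and contain balls of the affine hull of $X$ with a common radius. Hence some finite $S\subseteq X$ meets all of them. For $y$ as in Lemma 1, concavity gives $(1-\varepsilon)f(w,y)\le\alpha(f)+\varepsilon$ for every $w$. Letting $\varepsilon\to0$ gives $\beta(f)\le\alpha(f)$.

Now let $X$ be infinite-dimensional. For a non-empty finite $S\subseteq X$, the space $A_S$ of functions in $A$ vanishing on $S$ is non-zero. We take $f(x,a):=a(x)$ on a set $Y\subseteq A$, chosen according to two cases.

*Case 1. There are a non-empty finite $S_0$ and $R>0$ such that $-\min a\le R\max a$ for all $a\in A_{S_0}$.*

Here we imitate the classical proof that the unit sphere is weakly dense in the unit ball. Put $Y:=\{a\in A_{S_0}\mid\max a=1\}$, which is bounded. Let $h\in\operatorname{co}Y$ and let $S$ be finite. Every non-zero element of $A_{S\cup S_0}$ has positive maximum, so some $\varphi\in Y$ vanishes on $S$. We have $\max h\le1$, while $\max(h+t\varphi)\to\infty$ as $t\to\infty$. Hence $h+t\varphi\in Y$ for some $t\ge0$.

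*Case 2. There are no such $S_0$ and $R$.*

After changing signs and normalizing, we find for every finite $S$ and $\eta>0$ a function $\varphi\in A$ vanishing on $S$, with $\max\varphi=1$ and $\min\varphi>-\eta$. Put
$$Y:=\{a\in A\mid\max a=1,\ \min a>-1\}.$$
Given $h\in\operatorname{co}Y$ and $S$, choose $\varphi$ for $\eta=(1+\min h)/2\in(0,1]$. Then $\varphi\in Y$, and $\min(h+t\varphi)>-1$ for $0\le t\le2$. Since $\max h\le1<\max(h+2\varphi)$, again $h+t\varphi\in Y$ for some $t$.

In both cases $h+t\varphi=h$ on $S$, so $f$ is weak convexlike. Clearly $\beta(f)=1$. Each point of $X$ is a zero of some $\varphi\in Y$, so $\alpha(f)\le0$. ∎

**Remark.** Affine payoffs are concavelike and quasi-concave, and the coercivity condition of [10] holds automatically on a compact set. Thus Theorem 1 answers negatively Question (i) of [10] and the weak convexlike form of its Question (ii). The convexlike form of Question (ii) has a positive answer by Terkelsen's theorem [13, Theorem 3].

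Our main result describes the sets on which property (C) restores the minimax equality.

**Theorem 2.** *For a metrizable compact convex set $X$, the following are equivalent:*

(a) *every weak convexlike payoff on $X$ with* (C) *is convexlike;*

(b) *every weak convexlike payoff on $X$ with* (C) *satisfies $\alpha(f)=\beta(f)$;*

(c) *$X$ has an internal point and $A(X)$ is an SCD space.*

*When these hold, the infimum defining $\beta(f)$ is attained for every such payoff.*

*Proof.* (a)⇒(b) follows from Theorem B.

(b)⇒(c). By Lemma 3 with $\kappa=\aleph_0$, the set $X$ has an internal point $x_0$. Suppose that $A=A_0\oplus\mathbb R$ is not SCD. Then some non-empty bounded convex $C\subseteq A_0$ has no determining family.

There must be $c\in C$ and $\varepsilon>0$ with the following property: for every countable family of slices of $C$, some non-empty convex $L\subseteq C$ meets all of them and has $\operatorname{dist}(c,L)\ge\varepsilon$. Otherwise, choose a family witnessing the failure for each $\varepsilon=1/m$ and each $c$ in a countable dense subset of $C$. The union of these families would be determining.

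After a translation, $c=0$. Let $Y$ consist of the non-empty convex sets $L\subseteq C$ with $\operatorname{dist}(0,L)\ge\varepsilon$, and put
$$f(x,L):=\inf_{a\in L}a(x).$$
This is a payoff, and $\beta(f)\ge\theta\varepsilon$ by Lemma 2. For a countable $S\subseteq X$, choose $L\in Y$ meeting all the slices
$$\Big\{a\in C\ \Big|\ a(x)<\inf_{b\in C}b(x)+\frac1m\Big\},\qquad x\in S,\ m\ge1.$$
Then $f(x,L)=\inf_{b\in C}b(x)\le0$ on $S$, and $L$ is a least strategy on $S$. So $f$ is weak convexlike, has (C), and satisfies $\alpha(f)\le0$. This contradicts (b).

(c)⇒(a). Let $x_0$ be internal, and let $f\ge0$ be a weak convexlike payoff with (C). Call a bounded upper semicontinuous concave function $h\ge0$ *admissible* if, for every finite $S$ and $\varepsilon>0$, some $y$ satisfies $f(\cdot,y)\le h+\varepsilon$ on $S$.

The functions $\lambda f(\cdot,y_1)+(1-\lambda)f(\cdot,y_2)$ are admissible. By Lemma 1, so is the constant $\alpha(f)$. Both (a) and the final assertion will therefore follow once we show that every admissible $h_0$ majorizes some $f(\cdot,y)$ on all of $X$.

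*Step 1. A minimal admissible function.* The infimum of a chain of admissible functions is admissible, because on a finite set it is approximated by a single member of the chain. By Zorn's lemma there is a minimal admissible $h\le h_0$. Applying (C) to the sets $\{y\mid f(x,y)\le h(x)+1/m\}$ gives:
$$\text{for every countable }S\subseteq X,\text{ some }y\text{ satisfies }f(\cdot,y)\le h\text{ on }S.\tag{$\dagger$}$$

*Step 2. Test points that bound $f(\cdot,y)$ from below.* Let $(a_n)$ be dense in the positive cone of $A$. If $a_n\ge h$, put $S_n=\emptyset$. Otherwise $\min(h,a_n)$ is not admissible, by minimality. In that case choose a finite $S_n$ such that no $y$ satisfies $f(\cdot,y)\le\min(h,a_n)$ on $S_n$.

Suppose that $g=f(\cdot,y)$ satisfies $g\le h$ on $\bigcup_nS_n$. Then
$$a\in A,\ a\ge g\quad\Longrightarrow\quad a\ge h.\tag{$\ddagger$}$$
For $a=a_n$ this follows from the choice of $S_n$. For general $a\ge g$ and any $\varepsilon>0$, apply that case to some $a_n$ with $a\le a_n\le a+\varepsilon$.

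*Step 3. Test points that bound $f(\cdot,y)$ from above.* For each integer $R>\sup h$, the convex set
$$C_R:=\{a\in A\mid a\ge h,\ a(x_0)<R\}$$
is non-empty, and it is bounded by Lemma 2. Choose a determining family for each $C_R$. List all these slices as
$$V_n=\{a\in C_{R_n}\mid u_n(a)>r_n\},$$
and pick $b_n\in V_n$.

Since $x_0$ is internal, $u_n+Mx_0$ is positive for large $M$. Hence $u_n$ is a linear combination of $x_0$ and one point $x_n\in X$. Let $I_n$ be the intersection of $X$ with the affine hull of $\{x_0,x_n\}$. Let $T_n$ be a countable dense subset of the segment $I_n$ that contains its endpoints.

By $(\dagger)$, there is $g=f(\cdot,y)$ with $g\le h$ on $\bigcup_n(S_n\cup T_n)$. Then $g\le b_n$ on $T_n$. A concave function is continuous in the interior of a segment, so $g\le b_n$ on $I_n$.

Fix $n$ and $\eta>0$. In $E\times\mathbb R$, let $H$ be the affine hull of the graph of $(b_n+\eta)|_{I_n}$. It is a line or a point, and it misses the compact convex set
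$$\{(x,r)\mid x\in X,\ 0\le r\le g(x)\}.$$
By strict separation, some continuous linear functional $(x,r)\mapsto\ell(x)+sr$ equals a constant $\gamma$ on $H$ and is less than $\gamma$ on this compact set. Comparing the points $(x_0,g(x_0))$ and $(x_0,b_n(x_0)+\eta)$ shows that $s>0$. Thus $b_n':=(\gamma-\ell)/s\in A$ satisfies
$$b_n'\ge g\ \text{ on }X,\qquad b_n'=b_n+\eta\ \text{ on }I_n.$$
By $(\ddagger)$, $b_n'\ge h$. The remaining conditions defining $V_n$ are strict inequalities involving only the values at $x_0$ and $x_n$. So $b_n'\in V_n$ if $\eta$ is small enough.

Make this choice for every $n$. The closed convex set $\{a\in A\mid a\ge g\}$ then meets every $V_n$, and hence contains every $C_R$. So every majorant of $h$ in $A$ majorizes $g$, and $g\le h\le h_0$. ∎

We now drop (C) and allow infinite test sets. Let $t(X)$ be the least infinite cardinal $\kappa$ such that every $\kappa$-convexlike payoff on $X$ satisfies $\alpha(f)=\beta(f)$. It exists by Theorem B. Let $\operatorname{dens}(X)$ be the density character of $X$ in the norm of $A^*$.

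**Theorem 3.** *For every compact convex set $X$,*
$$\operatorname{cof}(X)\le t(X)\le\max\{\aleph_0,\operatorname{cof}(X),\operatorname{dens}(X)\}.$$

*Proof.* The lower bound is Lemma 3. For the upper bound, let $\kappa$ be the maximum on the right. Take a norm dense $D\subseteq X$ and a set $Q$ as in Definition 2, both of cardinality at most $\kappa$. Put
$$S:=\Big\{\frac{d+rq}{1+r}\ \Big|\ d\in D,\ q\in Q,\ r>0\text{ rational}\Big\},$$
so that $|S|\le\kappa$.

Let $w\in X$. For $j\ge1$ choose $d_j\in D$ with $\|w-d_j\|\le4^{-j}$. Then $w\le d_j+4^{-j}z_j$ for some $z_j\in X$. There are $q\in Q$ and a positive integer $C$ with $\sum_j2^{-j}z_j\le Cq$. Putting $r_j=2^{-j}C$, we obtain
$$w\le d_j+r_jq=(1+r_j)s_j,\qquad s_j\in S.$$
It follows that $s_j=(w+r_jx_j)/(1+r_j)$ for some $x_j\in X$. In particular $s_j\to w$.

Let $f\ge0$ be a $\kappa$-convexlike payoff and let $h=\lambda f(\cdot,y_1)+(1-\lambda)f(\cdot,y_2)$. Choose $y_0$ with $f(\cdot,y_0)\le h$ on $S$. Concavity and upper semicontinuity give
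$$f(w,y_0)\le\limsup_j\,(1+r_j)f(s_j,y_0)\le\limsup_j\,(1+r_j)h(s_j)\le h(w).$$
So $f$ is convexlike, and Theorem B applies. ∎

Let $\mathfrak c$ be the cardinality of the continuum. Let $\operatorname{cof}(\mathcal N)$ be the least cardinality of a family of Lebesgue null subsets of $\mathbb R$ such that every null set lies in one of them. We use the following theorem of Bartoszyński and Fremlin (see [5, 8]): *$\operatorname{cof}(\mathcal N)$ is the least cardinality of a family of non-negative summable sequences such that every non-negative summable sequence is eventually majorized by a member of the family.*

**Theorem 4.** *Let $K$ be an infinite compact metric space. Then*
$$t(P(K))=\begin{cases}\operatorname{cof}(\mathcal N),&\text{if $K$ is countable;}\\ \mathfrak c,&\text{if $K$ is uncountable.}\end{cases}$$
*For every smaller infinite $\kappa$, some $\kappa$-convexlike payoff with values in $[0,1]$ has $\alpha(f)=0$ and $\beta(f)=1$.*

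*Proof.* Put $X=P(K)$, so that $A=C(K)$.

If $K$ is uncountable, then $|K|=|X|=\mathfrak c$. A measure dominates only countably many Dirac measures. Hence $\operatorname{cof}(X)=\mathfrak c\ge\operatorname{dens}(X)$.

If $K$ is countable, then $X$ is the set of probability vectors in $\ell_1$, so $\operatorname{dens}(X)=\aleph_0$. We compare domination with eventual majorization. If $w_n\le s_n$ eventually and all $s_n$ are positive, then $w\le Cs$ for some $C$. Conversely, for each summable $s\ge0$ there are positive numbers $c_n\to\infty$ such that $(c_ns_n)$ is summable, and this sequence eventually majorizes every $w$ dominated by $s$. So a cofinal family in either sense yields one in the other sense that is no larger. Hence $\operatorname{cof}(X)=\operatorname{cof}(\mathcal N)$.

In both cases Theorem 3 and Lemma 3 complete the proof. ∎

**Remark.** Both $\aleph_1=\operatorname{cof}(\mathcal N)<\mathfrak c$ and $\aleph_1<\operatorname{cof}(\mathcal N)=\mathfrak c$ are relatively consistent with ZFC [6]. So ZFC does not decide whether $\aleph_1$ test points suffice for mixed strategies on $\{0,1,\frac12,\frac13,\dots\}$.

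The lower bound in Theorem 3 says nothing when $X$ has an internal point. The next theorem gives a different obstruction. It applies to the Hilbert cube, which satisfies condition (c) of Theorem 2. So in that theorem, "weak convexlike with (C)" cannot be replaced by "$\aleph_0$-convexlike".

**Theorem 5.** *If $A(X)$ contains an isomorphic copy of $\ell_1$, then $t(X)>\aleph_0$.*

*Proof.* By Theorem 3 we may assume that $X$ has an internal point $x_0$. The hyperplane $A_0$ also contains $\ell_1$. For $n\ge1$ put $\delta_n=2^{-n}$ and $p_n=1/(1-\delta_n)$, and fix an integer $m_n>n^{1+2^n}$. Let
$$G_n:=\ell_{p_n}^{m_n},\qquad G:=\Big(\bigoplus_nG_n\Big)_{\ell_1}.$$
For $1\le p\le2$, the space $\ell_p$ embeds isometrically in $L_1$ [1, Section 6.4]. Approximating by simple functions, we can embed each $G_n$ in $\ell_1$ with distortion at most $2$. Hence there is a bounded linear map $T:G\to A_0$ with $\|Tz\|\ge\|z\|$.

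Let $\mathcal K$ be the class of non-empty sets $K$ of non-negative vectors in the unit ball of $G$ for which there are $v_n\in G_n$ satisfying
$$z_n\le v_n\ \text{ coordinatewise for all }z\in K\text{ and all }n,\qquad\sum_n\delta_n\|v_n\|<\frac12.$$
This class contains $\{0\}$ and is closed under the operation $\lambda K_1+(1-\lambda)K_2$. The function
$$f(x,K):=\inf_{z\in K}(Tz)(x)$$
is affine with respect to that operation. Let $Y$ consist of the members of $\mathcal K$ that lie in the unit sphere of $G$. We prove two claims.

*Claim 1. For $K\in\mathcal K$ and $S=\{x_1,x_2,\dots\}\subseteq X$, some $L\in Y$ satisfies $f(\cdot,L)\le f(\cdot,K)$ on $S$.*

The functionals $u_j(z):=(Tz)(x_j)$ have norm at most $\|T\|$, and the exponent conjugate to $p_n$ is $2^n$. Thus $|u_j|$ exceeds $\|T\|/n$ at no more than $n^{2^n}$ of the standard basis vectors of $G_n$. By the choice of $m_n$, some basis vector $e_n\in G_n$ has $|u_j(e_n)|\le\|T\|/n$ for all $j\le n$.

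Let $(v_n)$ correspond to $K$, and choose $N$ with $\sum_n\delta_n\|v_n\|+\sum_{n\ge N}\delta_n<\frac12$. Put
$$L:=\{z+se_n\mid z\in K,\ n\ge N,\ 0\le s\le1,\ \|z+se_n\|=1\}.$$
Since $\|z\|\le1\le\|z+e_n\|$, a suitable $s$ exists for every $z$ and $n$. Replacing $v_n$ by $v_n+e_n$ for $n\ge N$ shows that $L\in Y$. Finally,
$$f(x_j,L)\le u_j(z)+\|T\|/n\qquad\text{for all }z\in K\text{ and }n\ge\max(j,N),$$
which proves the claim.

*Claim 2. If $L\in Y$, then $\operatorname{dist}(0,\operatorname{co}L)\ge\frac12$.*

Let $(v_n)$ correspond to $L$. Choose $w_n\in G_n^*$ of norm one with $w_n(v_n)=\|v_n\|$. For $z\in L$ we have $0\le z_n\le v_n$, so $\|z_n\|^{p_n}+\|v_n-z_n\|^{p_n}\le\|v_n\|^{p_n}$. By Hölder's inequality,
$$\|z_n\|+\|v_n-z_n\|\le2^{\delta_n}\|v_n\|\le(1+\delta_n)\|v_n\|.$$
Therefore
$$w_n(z_n)\ge\|v_n\|-\|v_n-z_n\|\ge\|z_n\|-\delta_n\|v_n\|.$$
Summing over $n$ shows that the norm one functional $(w_n)\in G^*$ is at least $\frac12$ on $L$. This proves the claim.

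By Claim 1, the restriction of $f$ to $X\times Y$ is an $\aleph_0$-convexlike payoff, and the choice $K=\{0\}$ gives $\alpha(f)\le0$. By Claim 2 and Lemma 2, applied to $T(\operatorname{co}L)$, we have $\beta(f)\ge\theta/2$. ∎

**Example 2.** If $X$ is the weak\* compact unit ball of the dual of a separable Banach space $Z$, then $0$ is internal and $A(X)=\mathbb R\oplus Z$. So condition (b) of Theorem 2 on this ball characterizes the SCD property of $Z$.

The table lists some classical sets. By Theorem 1, the weak convexlike condition alone suffices on none of them.

| $X$ | Does weak convexlike with (C) suffice? | $t(X)$ |
|---|---|---|
| unit ball of $\ell_2$ | yes | $\aleph_0$ |
| Hilbert cube $[-1,1]^{\mathbb N}$ | yes | uncountable |
| unit ball of $L_\infty[0,1]$ | no | uncountable |
| $P(K)$, $K$ countably infinite | no | $\operatorname{cof}(\mathcal N)$ |
| $P([0,1])$ | no | $\mathfrak c$ |

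Our results leave two points open.

**Question.**

(i) Which metrizable $X$ have $t(X)=\aleph_0$? By Theorems 3 and 5, such an $X$ has an internal point and $A(X)$ does not contain $\ell_1$. An internal point together with separability of $A(X)^*$ is sufficient.

(ii) If $Y$ is countably compact and $f$ is lower semicontinuous in $y$, condition (c) of Theorem 2 is still sufficient. On which further metrizable sets $X$ does this stronger form of (C) give the minimax equality for weak convexlike payoffs?
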